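# Lower bounds for the diagonal defect of maximal monotone bifunctions

Claude

*Autonomous unpublished manuscript*

Alizadeh and Hadjisavvas developed the Fitzpatrick transform for monotone bifunctions $F$ that need not satisfy $F(x,x)=0$. We measure how negative $F(x,x)$ is forced to be when $F$ is convex and lower semicontinuous in its second variable and generates a given maximal monotone operator $T$. Suppose that $T$ is $n$-cyclically monotone and $x$ is a convex combination of points of its domain. Then the least possible value of $-F(x,x)$ is at most $8/n^2$ times the error term of the transportation formula. An operator on the plane shows that this factor cannot be replaced by any number below $1-\cos(\pi/n)\ge 4/n^2$. For $n=2,3$ the best factors are $1$ and $1/2$. For each $n$, every infinite dimensional Banach space carries such a $T$, with infinite domain, that forces $F(x,x)<0$ at all proper convex combinations of points of the domain. If cyclic monotonicity is not required, the whole set $\{x:F(x,x)=0\}$ can be forced to be infinite and linearly independent.

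**Keywords:** Monotone bifunction; Fitzpatrick function; Cyclic monotonicity; Enlargement; Transportation formula

**AMS Subject Classification:** 47H05; 47H04; 90C33

## 1. Introduction

Let $X$ be a real Banach space. The equilibrium problems of Blum and Oettli [6] involve a convex set $C\subseteq X$ and a function $F:C\times C\to\mathbb R$ with
$$F(x,y)+F(y,x)\le0,\qquad F(x,x)=0,\qquad\forall x,y\in C.$$
After putting $F(x,y)=+\infty$ for $x\in C$, $y\notin C$, and $F(x,y)=-\infty$ for $x\notin C$, one obtains a monotone operator
$$A^F(x)=\{x^*\in X^*:\langle x^*,y-x\rangle\le F(x,y),\ \forall y\in X\}.\tag{1}$$
Conditions for its maximality are given in [3, 7, 12].

Alizadeh and Hadjisavvas [2] work with a wider class of functions on $X\times X$, the normal bifunctions. They prove that $A^F$ is maximal monotone if $X$ is reflexive, $F$ is maximal in the sense of Blum and Oettli, and each $F(x,\cdot)$ is convex and lower semicontinuous (lsc). They point out that their theorem requires neither $F(x,x)=0$ nor a closed convex domain.

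We ask how much of this freedom is unavoidable. A maximal monotone operator $T$ is generated, through (1), by
$$G_T(x,y)=\sup_{x^*\in T(x)}\langle x^*,y-x\rangle .$$
This bifunction has zero diagonal on the domain $D(T)$, but $D(T)$ may fail to be convex. For a subdifferential $T=\partial f$ one can use instead $f(y)-f(x)$, whose diagonal vanishes on the convex set $\operatorname{dom}f$. Krauss [14, 15] represented arbitrary maximal monotone operators by saddle functions that are skew-symmetric in a relaxed sense, and Bianchi, Hadjisavvas and Pini [5] related saddle representations to the Fitzpatrick transform. One might therefore expect that a convex domain, a zero diagonal and convex lsc sections can always be had together.

We show that they cannot, and we determine the order of the obstruction. Let $\delta_T(x)$ be the least value of $-F(x,x)$ among the monotone normal bifunctions with convex lsc sections that generate $T$. For a finite convex combination $x=\sum_i\lambda_ix_i$ with $x_i^*\in T(x_i)$, put
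$$V=\sum_i\lambda_i\langle x_i^*,x_i-x\rangle=\sum_{i<j}\lambda_i\lambda_j\langle x_i^*-x_j^*,x_i-x_j\rangle .\tag{2}$$
The closest earlier result that we know is the transportation formula for enlargements, due to Burachik, Sagastizábal and Svaiter [9, 10]. It yields $\delta_T(x)\le V$, whereas $\delta_T(x)=0$ for subdifferentials.

Between these two cases lie the *$n$-cyclically monotone* operators, $n\ge2$, which satisfy
$$\sum_{j=1}^n\langle a_j^*,a_{j+1}-a_j\rangle\le0\quad\text{whenever }a_j^*\in T(a_j)\text{ and }a_{n+1}=a_1.$$
See [4] for their Fitzpatrick functions and [1] for the corresponding bifunctions. In Section 3 we prove that, if $\dim X\ge2$, the best constant $\gamma_n(X)$ in the estimate $\delta_T(x)\le\gamma_n(X)V$ for $n$-cyclically monotone, maximal monotone operators satisfies
$$\frac4{n^2}\le1-\cos\frac\pi n\le\gamma_n(X)\le\frac8{n^2}.$$
Thus no finite order of cyclic monotonicity removes the obstruction, even in the plane. In Section 4 we show that, in infinite dimensions, it can occur at every proper convex combination of points of $D(T)$.

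We write $\operatorname{gr}T$ for the graph of $T$ and $\operatorname{co}$ for the convex hull. The Fitzpatrick function of a maximal monotone operator $T$ is the convex function
$$\mathcal F_T(x,p)=\sup_{(a,a^*)\in\operatorname{gr}T}\big(\langle p,a\rangle+\langle a^*,x-a\rangle\big).$$
By [11], the gap
$$g_T(x,p)=\mathcal F_T(x,p)-\langle p,x\rangle=\sup_{(a,a^*)\in\operatorname{gr}T}\langle a^*-p,x-a\rangle$$
is nonnegative and vanishes exactly on $\operatorname{gr}T$.

We also use two classical facts about Hilbert spaces [8]. A monotone operator $T$ is maximal if and only if $\mathrm{Id}+\mu T$ is onto for some, equivalently every, $\mu>0$ (Minty's theorem). A strongly monotone, maximal monotone operator has an everywhere defined Lipschitz inverse.

## 2. The diagonal defect of a maximal monotone operator

Following [2], we call $F:X\times X\to[-\infty,+\infty]$ *normal* if the value $-\infty$ is taken exactly at the pairs $(x,y)$ with $x$ outside a nonempty set $D(F)$, the domain of $F$. A normal bifunction is *monotone* if $F(x,y)\le-F(y,x)$ for all $x,y$. In that case $A^F$ is monotone and $F(x,x)\le0$ for all $x$.

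**Definition 2.1:** Let $T$ be maximal monotone. We denote by $\mathcal B(T)$ the set of monotone normal bifunctions $F$ such that $A^F=T$ and $F(x,\cdot)$ is convex and lsc for every $x\in D(F)$. The *diagonal defect* of $T$ is
$$\delta_T(x)=\inf_{p\in X^*}g_T(x,p)\in[0,+\infty].$$

In terms of the enlargement $T^\varepsilon(x)=\{p:g_T(x,p)\le\varepsilon\}$ studied in [9, 10], the defect is the infimum of those $\varepsilon$ for which $x\in D(T^\varepsilon)$.

Since $T$ is maximal, a monotone normal bifunction satisfies $A^F=T$ if and only if $F\ge G_T$. In that case
$$F(x,a)\le-F(a,x)\le\langle a^*,a-x\rangle,\qquad\forall x\in X,\ (a,a^*)\in\operatorname{gr}T.\tag{3}$$
The next proposition shows that Definition 2.1 agrees with the description of $\delta_T$ in the Introduction.

**Proposition 2.2:** *Let $T$ be maximal monotone.*

*(i) For every $x\in X$, $\ \delta_T(x)=\min\{-F(x,x):F\in\mathcal B(T)\}$.*

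*(ii) There is $F\in\mathcal B(T)$ with convex domain such that $F(x,x)=-2\delta_T(x)$ for all $x\in X$.*

**Proof:** (i) Let $F\in\mathcal B(T)$ and $x\in D(F)$. The function $F(x,\cdot)$ is proper, convex and lsc, so it is the supremum of its minorants of the form $y\mapsto\langle p,y-x\rangle-\alpha$. For such a minorant, (3) gives $\alpha\ge\langle a^*-p,x-a\rangle$ on $\operatorname{gr}T$, hence $\alpha\ge\delta_T(x)$. Thus $F(x,x)\le-\delta_T(x)$. This inequality is trivial for $x\notin D(F)$.

If $x\in D(T)$ or $\delta_T(x)=+\infty$, equality holds for $F=G_T$. Otherwise, obtain $F$ from $G_T$ by replacing the single section at $x$ with
$$F(x,y)=\sup_{p\in X^*}\big(\langle p,y-x\rangle-g_T(x,p)\big).$$
Then $F(x,x)=-\delta_T(x)\le0$, and $F(x,a)\le\langle a^*,a-x\rangle$ on $\operatorname{gr}T$ by the definition of $g_T$. So $F$ is monotone. As $F\ge G_T$, it belongs to $\mathcal B(T)$.

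(ii) Put
$$F(x,y)=\sup_{p\in X^*}\big(\langle p,y-x\rangle-2g_T(x,p)\big),\qquad x,y\in X.$$
This is a normal bifunction with convex lsc sections and diagonal $-2\delta_T$, and $F\ge G_T$. Its domain is the projection of $\operatorname{dom}\mathcal F_T$ on $X$, which is convex. Convexity of $\mathcal F_T$ gives
$$0\le g_T\Big(\frac{x+y}2,\frac{p+q}2\Big)\le\frac12g_T(x,p)+\frac12g_T(y,q)+\frac14\langle p-q,x-y\rangle .$$
Therefore $\langle p,y-x\rangle+\langle q,x-y\rangle\le2g_T(x,p)+2g_T(y,q)$, and $F$ is monotone. $\square$

The factor $2$ cannot be reduced; see Proposition 3.8. To bound the defect from below we will use resolvents.

**Lemma 2.3:** *Let $T$ be maximal monotone on a Hilbert space and let $J_\mu=(\mathrm{Id}+\mu T)^{-1}$. If $\delta_T(x)<+\infty$, then $J_\mu x\to x$ as $\mu\downarrow0$, and*
$$\delta_T(x)\ge\limsup_{\mu\downarrow0}\mu^{-1}\|x-J_\mu x\|^2 .$$

**Proof:** Take any $p$ with $g_T(x,p)<+\infty$. Since $\mu^{-1}(x-J_\mu x)\in T(J_\mu x)$,
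$$g_T(x,p)\ge\mu^{-1}\|x-J_\mu x\|^2-\|p\|\,\|x-J_\mu x\|.$$
This forces $J_\mu x\to x$. Pass to the upper limit and then take the infimum over $p$. $\square$

## 3. The defect of an $n$-cyclically monotone operator

**Definition 3.1:** For $n\ge2$, let $\gamma_n(X)$ be the least $\gamma\ge0$ such that $\delta_T(x)\le\gamma V$ for every $n$-cyclically monotone, maximal monotone operator $T$ on $X$ and all $x$, $V$ as in (2).

We will use the numbers
$$\kappa_n=1-\cos\frac\pi n,\qquad m_n=\max\{k(n+1-2k):k\in\mathbb N,\ 1\le k\le n/2\}.$$
Concavity of the sine gives $\sin\frac\pi{2n}\ge\frac2n\sin\frac\pi4$, so $4/n^2\le\kappa_n\le1$. An integer $k$ nearest to $(n+1)/4$ lies in $[1,n/2]$ and gives $m_n\ge(n+1)^2/8-1/2\ge n^2/8$.

We begin with the upper bound. Given a maximal monotone $T$, consider the following saddle function, of the kind studied in [5]:
$$K(u,v)=\inf_{p\in X^*}\big(\mathcal F_T(v,p)-\langle p,u\rangle\big),\qquad u,v\in\operatorname{co}D(T).$$
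We have $K(u,v)<+\infty$ because $v$ lies in the projection of $\operatorname{dom}\mathcal F_T$. If $u=\sum_i\lambda_ia_i$ is a convex combination and $a_i^*\in T(a_i)$, then $K(u,v)\ge\sum_i\lambda_i\langle a_i^*,v-a_i\rangle$. Thus $K$ is real-valued. It is concave in $u$ and convex in $v$, and $K(u,u)=\delta_T(u)\ge0$.

The next lemma lets a cycle pass through points outside $D(T)$. Its proof uses chains in the graph, as do the Fitzpatrick functions of higher order in [4].

**Lemma 3.2:** *Let $T$ be maximal monotone and $n$-cyclically monotone. If $(u_0,u_0^*)\in\operatorname{gr}T$, $u_1,\dots,u_{n-1}\in\operatorname{co}D(T)$ and $u_n=u_0$, then*
$$\langle u_0^*,u_1-u_0\rangle+\sum_{j=1}^{n-1}K(u_j,u_{j+1})\le0.\tag{4}$$

**Proof:** Fix $\varepsilon>0$ and put $(a_0,a_0^*)=(u_0,u_0^*)$. For $j=1,\dots,n-1$ in turn, the inequality
$$\mathcal F_T(u_{j+1},a_{j-1}^*)-\langle a_{j-1}^*,u_j\rangle\ge K(u_j,u_{j+1})$$
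allows us to choose $(a_j,a_j^*)\in\operatorname{gr}T$ with
$$\langle a_{j-1}^*,a_j-u_j\rangle+\langle a_j^*,u_{j+1}-a_j\rangle\ge K(u_j,u_{j+1})-\varepsilon .$$
Sum these inequalities and add $\langle u_0^*,u_1-u_0\rangle$ to both sides. The left-hand side becomes $\sum_{j=0}^{n-1}\langle a_j^*,a_{j+1}-a_j\rangle$ with $a_n=a_0$, which is nonpositive. Let $\varepsilon\downarrow0$. $\square$

**Theorem 3.3:** *Let $T$ be an $n$-cyclically monotone, maximal monotone operator on a Banach space. For all $x$ and $V$ as in (2),*
$$\delta_T(x)\le\frac V{m_n}\le\frac{8V}{n^2}.$$
*Moreover, a single $F\in\mathcal B(T)$ with convex domain satisfies $F(x,x)\ge-16V/n^2$ for all such $x$ and $V$.*

**Proof:** Fix an integer $1\le k\le n/2$ and an index $i$. Put $h_i=(x-x_i)/k$, and apply Lemma 3.2 with $u_0^*=x_i^*$ and
$$u_j=x_i+\min\{j,k,n-j\}\,h_i,\qquad0\le j\le n.$$
This path goes from $x_i$ to $x$ in $k$ steps, rests there, and returns.

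For $1\le j\le k-1$, the terms of (4) with indices $j$ and $n-j$ add up to
$$K(u_j,u_j+h_i)+K(u_j,u_j-h_i)\ge2K(u_j,u_j)\ge0.$$
The $n-2k$ terms with $k\le j<n-k$ equal $\delta_T(x)$, and the term with $j=n-k$ is $K(x,x-h_i)$. Hence
$$(n-2k)\,\delta_T(x)+K(x,x-h_i)\le\frac1k\langle x_i^*,x_i-x\rangle .$$
Multiply by $\lambda_i$ and sum over $i$. Since $\sum_i\lambda_ih_i=0$ and $K(x,\cdot)$ is convex, we obtain $(n+1-2k)\,\delta_T(x)\le V/k$. This proves the first assertion, and the second follows from Proposition 2.2(ii). $\square$

The lower bound rests on a cyclic inequality. Step (7) of its proof is Lenhard's inequality [16], and the case $n=3$ of (6) is an inequality of Kober [13].

**Lemma 3.4:** *Let $n\ge2$, let $r_j,w_j\ge0$ and $\rho_j=\sqrt{r_jw_j}$, with indices taken modulo $n$. Then*
$$\sum_{j=1}^nw_j(r_j-r_{j+1})\le\frac1{2\kappa_n}\sum_{j=1}^n(\rho_{j+1}-\rho_j)^2.\tag{5}$$

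**Proof:** Put $G=(\prod_j\rho_j^2)^{1/n}$. The arithmetic–geometric mean inequality gives $\sum_jw_jr_{j+1}\ge nG$. So the left-hand side of (5) is at most $\sum_j\rho_j^2-nG$, and it suffices to prove
$$\sum_j\rho_j\rho_{j+1}\le\cos\frac\pi n\sum_j\rho_j^2+n\kappa_nG.\tag{6}$$

The map $U(z_1,\dots,z_n)=(z_2,\dots,z_n,-z_1)$ is unitary on $\mathbb C^n$ and $U^n=-\mathrm{Id}$. Its eigenvalues therefore have real part at most $\cos(\pi/n)$, and $\operatorname{Re}\langle Uz,z\rangle\le\cos(\pi/n)\|z\|^2$. Given real numbers $\theta_j$ with sum $\pi$, the choice $z_j=\rho_je^{\mathrm i(\theta_1+\dots+\theta_{j-1})}$ yields
$$\sum_j\rho_j\rho_{j+1}\cos\theta_j\le\cos\frac\pi n\sum_j\rho_j^2.\tag{7}$$
If some $\rho_j=0$, take $\theta_j=\pi$ and the other angles zero. Then (7) gives (6).

Otherwise put $\sigma_j=\sqrt{\rho_j\rho_{j+1}}>0$. By continuity there is $t\in(0,\min_j\sigma_j]$ such that the angles $\theta_j=2\arcsin(t/\sigma_j)$ have sum $\pi$. For these angles $\rho_j\rho_{j+1}(1-\cos\theta_j)=2t^2$, so (7) becomes
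$$\sum_j\rho_j\rho_{j+1}\le\cos\frac\pi n\sum_j\rho_j^2+2nt^2 .$$
The function $u\mapsto\arcsin e^u$ is convex on $(-\infty,0]$, and the geometric mean of the $\sigma_j$ is $\sqrt G$. Jensen's inequality gives $\arcsin(t/\sqrt G)\le\pi/(2n)$. Hence $2t^2\le2G\sin^2\frac\pi{2n}=\kappa_nG$, and (6) follows. $\square$

We now define a family of operators that will also serve in Section 4. Let $Y$ be a Hilbert space, possibly $\{0\}$, and let $I$ be $\{1\}$ or $\{1,2,\dots\}$. Write the elements of the Hilbert space $H=Y\times\ell^2(I)$ as $x=(s,r)$. Let $\rho:H\to\ell^2(I)$ have nonnegative coordinates $\rho_m$, and let $\mathbf 1\in\mathbb R^I$ have all coordinates equal to $1$.

If all $r_m\ge0$, put
$$T_\rho(x)=\big\{(s,\ r+\mathbf 1-w):\ w\in[0,\infty)^I,\ \ \mathbf 1-w\in\ell^2(I),\ \ r_mw_m=\rho_m(x)^2\ \ \forall m\in I\big\},$$
and put $T_\rho(x)=\emptyset$ otherwise. Where $r_m>0$, the term $-w_m=-\rho_m(x)^2/r_m$ is the derivative of a logarithmic barrier, multiplied by a weight that depends on $x$.

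**Proposition 3.5:** *Assume that $\|\rho(x)-\rho(y)\|^2\le\kappa_n\|x-y\|^2$ for all $x,y\in H$. Then:*

*(i) $T_\rho$ is $n$-cyclically monotone, and on its graph*
$$\langle x^*-y^*,x-y\rangle\ge\|x-y\|^2-\|\rho(x)-\rho(y)\|^2 .$$

*(ii) $T_\rho$ is maximal monotone.*

*(iii) If $x=(s,r)\in H$ and $r_m=0$, then $\delta_{T_\rho}(x)\ge\rho_m(x)^2$.*

**Proof:** (i) Consider $n$ points $(x^j,p^j)$ of the graph, indexed modulo $n$, with $x^j=(s^j,r^j)$ and corresponding vectors $w^j$. In each coordinate the constant $1$ cancels around the cycle. By Lemma 3.4,
$$\begin{aligned}\sum_j\langle p^j,x^{j+1}-x^j\rangle&=-\frac12\sum_j\|x^{j+1}-x^j\|^2+\sum_{m\in I}\sum_jw_m^j(r_m^j-r_m^{j+1})\\&\le-\frac12\sum_j\|x^{j+1}-x^j\|^2+\frac1{2\kappa_n}\sum_j\|\rho(x^{j+1})-\rho(x^j)\|^2,\end{aligned}$$
and the last expression is nonpositive. The same computation for a cycle of length two, where $\kappa_2=1$, gives the second assertion. In particular $T_\rho$ is monotone.

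(ii) Fix $\mu>0$ and $u=(u_0,(u_m)_{m\in I})\in H$. For $y=(s,r)$, the inclusion $u\in y+\mu T_\rho(y)$ requires the nonnegative numbers $(1+\mu)r_m$ and $\mu w_m$ to have difference $u_m-\mu$ and product $\mu(1+\mu)\rho_m(y)^2$. The condition $\mathbf 1-w\in\ell^2(I)$ is then automatic, because $\mu(1-w_m)=u_m-(1+\mu)r_m$. So the inclusion is equivalent to
$$s=\frac{u_0}{1+\mu},\qquad r_m=\frac{u_m-\mu+\sqrt{(u_m-\mu)^2+4\mu(1+\mu)\rho_m(y)^2}}{2(1+\mu)}\quad(m\in I).\tag{8}$$
The expression for $r_m$ lies between $0$ and $|u_m|+\rho_m(y)$. As a function of $\rho_m(y)$ it is Lipschitz with constant $\sqrt{\mu/(1+\mu)}<1$. Since $\rho$ is nonexpansive, (8) is a fixed point equation for a strict contraction of $H$. It has a solution, and Minty's theorem applies.

(iii) We may assume that $\delta_{T_\rho}(x)<+\infty$. Then $J_\mu x=(s^\mu,r^\mu)$ tends to $x$ by Lemma 2.3. Apply (8) with $u=x$, so that $u_m=0$. It gives $r_m^\mu/\sqrt\mu\to\rho_m(x)$ as $\mu\downarrow0$. Since $\|x-J_\mu x\|\ge r_m^\mu$, Lemma 2.3 completes the proof. $\square$

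**Theorem 3.6:** *For every Banach space $X$ with $\dim X\ge2$ and every $n\ge2$,*
$$\frac4{n^2}\le1-\cos\frac\pi n\le\gamma_n(X)\le\frac1{m_n}\le\frac8{n^2}.$$
*In particular, $\gamma_2(X)=1$ and $\gamma_3(X)=1/2$.*

**Proof:** Only the inequality $\gamma_n(X)\ge\kappa_n$ remains to be shown. Take $Y=\mathbb R$, $I=\{1\}$ and
$$T=T_\rho,\qquad\rho(s,r)=\sqrt{\kappa_n}\,\max\{0,1-|s|\}.\tag{9}$$
Let $e=(1,0)$. The choice $w=1$ shows that $e\in T(e)$ and $-e\in T(-e)$. For the midpoint $0=\frac12e+\frac12(-e)$, formula (2) gives $V=1$. On the other hand, $\delta_T(0)\ge\kappa_n$ by Proposition 3.5(iii).

In general, write $X$ as a topological direct sum $\mathbb R^2\oplus W$ and use the operator $(x,z)\mapsto T(x)\times\{0\}$. It is $n$-cyclically monotone. Its gap at $((x,z),(p,q))$ equals $g_T(x,p)$ if $q=0$ and $+\infty$ otherwise. So it is maximal monotone and has the same defect as $T$.

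Finally, $\kappa_2=1/m_2=1$ and $\kappa_3=1/m_3=1/2$. $\square$

In the classical setting, the obstruction does not even require convex sections.

**Corollary 3.7:** *For each $n\ge2$ there is an $n$-cyclically monotone, maximal monotone operator $T$ on $\mathbb R^2$ with the following property. If $C$ is convex, not necessarily closed, $F:C\times C\to\mathbb R$ is monotone and lsc on $C$ in its second variable, and $A^F=T$, then $0\in C$ and $F(0,0)\le-\kappa_n<0$.*

**Proof:** Take $T$ as in (9). The set $C$ contains $D(T)$, hence also the midpoint $0$ of $\pm e$. For $r>0$, apply (3) with $a=(0,r)$ and $a^*=(0,r+1-\kappa_n/r)$. It gives $F(0,a)\le r^2+r-\kappa_n$. Let $r\downarrow0$. $\square$

**Remark 1:** Lower semicontinuity is essential here, which explains why there is no conflict with [14, 15]. For any maximal monotone $T$, the function $F(x,y)=\frac12(K(x,y)-K(y,x))$ on $\operatorname{co}D(T)\times\operatorname{co}D(T)$ is skew-symmetric and convex in $y$. If $x^*\in T(x)$, then both $K(x,y)$ and $-K(y,x)$ are at least $\langle x^*,y-x\rangle$. Hence $A^F=T$.

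The same family of operators shows that the factor $2$ in Proposition 2.2(ii) is optimal.

**Proposition 3.8:** *There are a maximal monotone operator $T$ on $\mathbb R^2$ and a point $e$ such that $\delta_T(e)=\delta_T(-e)=1$, while $F(e,e)+F(-e,-e)\le-4$ for every $F\in\mathcal B(T)$.*

**Proof:** Take $T=T_\rho$ with $\rho(s,r)=|s|$, and $e=(1,0)$. Proposition 3.5 applies with $n=2$. For $a=(t,r)$ and $a^*\in T(a)$ we have
$$\langle a^*,e-a\rangle=t-r^2-r .$$
Hence $g_T(e,-e)\le1$, and $\delta_T(e)=1$ by Proposition 3.5(iii). By symmetry, $\delta_T(-e)=1$.

Let $F\in\mathcal B(T)$. We may assume that $\pm e\in D(F)$. By (3), $F(e,(t,r))\le-t+r^2+r$ for $r>0$, so lower semicontinuity gives $F(e,te)\le-t$ for all $t\in\mathbb R$. The convex function $t\mapsto F(e,te)+t$ is bounded above on $\mathbb R$, hence constant. Therefore $F(e,-e)=F(e,e)+2$, and likewise $F(-e,e)=F(-e,-e)+2$. Add these equalities and use monotonicity. $\square$

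## 4. Operators with linearly independent domain

In finite dimensions, the domain of a maximal monotone operator contains the relative interior of its convex hull [17, Theorem 12.41]. Within $\operatorname{co}D(T)$, a positive defect is then confined to the relative boundary. In infinite dimensions the defect can be positive at every proper convex combination. We construct our examples in Hilbert space and transfer them with the following lemma.

**Lemma 4.1:** *Let $T$ be a strongly monotone, maximal monotone operator on a separable Hilbert space $H$, and assume that $D(T)$ has more than one point. Let $X$ be an infinite dimensional Banach space. Then there are an injective bounded linear map $L:H\to X$ and a maximal monotone operator $\widetilde T$ on $X$ such that:*

*(i) $D(\widetilde T)$ is an infinite subset of $L(D(T))$;*

*(ii) $\widetilde T$ is $n$-cyclically monotone whenever $T$ is;*

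*(iii) $\delta_{\widetilde T}(Lh)\ge\delta_T(h)$ for $h\in H$, and $\delta_{\widetilde T}=+\infty$ outside $L(H)$.*

**Proof:** Let $L$ send the $k$-th vector of an orthonormal basis to $2^{-k}f_k$, where $(f_k)$ is a normalized basic sequence in $X$. Then $L$ is bounded and injective, so $L^*(X^*)$ is dense in $H$. The map $S=T^{-1}$ is everywhere defined and Lipschitz. Put
$$\operatorname{gr}\widetilde T=\{(LSL^*q,\ q):q\in X^*\}.$$
Every cyclic sum for $\widetilde T$ is a cyclic sum for $T$, taken at points $(SL^*q,L^*q)$. This gives monotonicity and (ii).

If $(x,p)$ is monotonically related to this graph, then $\langle v,LSL^*(p+tv)-x\rangle\ge0$ for all $v\in X^*$ and $t>0$. Letting $t\downarrow0$ gives $x=LSL^*p$, so $\widetilde T$ is maximal.

The map $S$ is not constant, and by density neither is $LSL^*$. The range of $LSL^*$ is connected, hence infinite. This proves (i).

Density and continuity also give
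$$g_{\widetilde T}(Lh,p)=\sup_{q\in X^*}\langle L^*q-L^*p,\ h-SL^*q\rangle=g_T(h,L^*p)\ge\delta_T(h).$$
Finally, suppose that $g_{\widetilde T}(x,p)<+\infty$. Taking $q=p+v$, we get
$$\langle v,x\rangle\le g_{\widetilde T}(x,p)+\langle L^*v,\ S(L^*p+L^*v)\rangle .$$
The right-hand side is bounded on $\{v:\|L^*v\|\le1\}$. So there is $M$ with $|\langle v,x\rangle|\le M\|L^*v\|$ for all $v$. By the Riesz theorem there is $h\in H$ with $\langle v,x\rangle=\langle L^*v,h\rangle$ for all $v$, that is, $x=Lh$. $\square$

Both constructions below use the same weights. Fix $n\ge2$ and a countable dense subset of a separable Hilbert space $H$. Let $(c_m,R_m)_{m\ge1}$ list, each infinitely often, all pairs with $c_m$ in this subset and $R_m\in\{1,1/2,1/3,\dots\}$. Choose $\varepsilon_m>0$ with $\sum_m\varepsilon_m^2\le\kappa_n/2$, and define $\rho:H\to\ell^2$ by
$$\rho_m(x)=\varepsilon_m\max\{0,\ R_m-\|x-c_m\|\}.\tag{10}$$
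Then $\|\rho(x)\|\le1$ and $\|\rho(x)-\rho(y)\|^2\le\frac{\kappa_n}2\|x-y\|^2$. Moreover:

**(P)** If $A\subseteq H$ is finite and $x\notin A$, there are infinitely many $m$ such that $\rho_m(x)>0$ and $\rho_m$ vanishes on $A$.

**Theorem 4.2:** *Let $X$ be an infinite dimensional Banach space and $n\ge2$. There is an $n$-cyclically monotone, maximal monotone operator $T$ on $X$ such that $D(T)$ is infinite and linearly independent, and*
$$\delta_T(x)>0,\qquad\forall x\in\operatorname{span}D(T)\setminus D(T).$$
*In particular, every $F\in\mathcal B(T)$ satisfies $F(x,x)<0$ whenever $x$ is a convex combination, with positive weights, of two or more distinct points of $D(T)$.*

**Proof:** First let $H=\ell^2$ and $T=T_\rho$, with $Y=\{0\}$ and $\rho$ given by (10). By Proposition 3.5, $T$ is $n$-cyclically monotone, maximal monotone and strongly monotone. It is therefore onto. The first coordinate is bounded above on each value $T(x)$, so $D(T)$ has more than one point.

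If $x\in D(T)$, then $x_mw_m=\rho_m(x)^2$ for a sequence with $w_m\to1$. Consequently,
$$x_m=0\iff\rho_m(x)=0,\qquad\text{for all sufficiently large }m.\tag{11}$$
Let $x^1,\dots,x^k\in D(T)$ be distinct. By (P) and (11), for each $i$ there is a coordinate in which $x^i$ is nonzero and all the other $x^j$ vanish. Thus $D(T)$ is linearly independent.

Now let $x=\sum_i\alpha_ix^i\notin D(T)$. By (P) and (11), there is $m$ such that $\rho_m(x)>0$ and $x_m^i=0$ for all $i$. Then $x_m=0$, and Proposition 3.5(iii) gives $\delta_T(x)\ge\rho_m(x)^2>0$.

For general $X$, apply Lemma 4.1. Write $D(\widetilde T)=L(D')$ with $D'\subseteq D(T)$; this set is infinite and linearly independent. Linear independence of $D(T)$ gives $D(T)\cap\operatorname{span}D'=D'$. So every point of $\operatorname{span}D(\widetilde T)\setminus D(\widetilde T)$ has the form $Lh$ with $h\in\operatorname{span}D(T)\setminus D(T)$, and its defect is positive.

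The last assertion follows from linear independence and Proposition 2.2(i). $\square$

Theorem 4.2 controls the diagonal on the span of the domain. If only monotonicity is required, we can control it on the whole space. The example is a transport operator with a nonlocal boundary condition, of a form familiar from age-dependent population models [18].

**Theorem 4.3:** *Every infinite dimensional Banach space $X$ carries a maximal monotone operator $T$ with infinite domain such that $\{x\in X:\delta_T(x)=0\}$ is linearly independent. Consequently, for every $F\in\mathcal B(T)$, the set $\{x\in X:F(x,x)=0\}$ is infinite and linearly independent.*

**Proof:** Let $H=L^2(0,\infty;\ell^2)$, and let $\rho:H\to\ell^2$ be given by (10) with $n=2$. Define
$$Tx=x'+x,\qquad D(T)=\{x\in H^1(0,\infty;\ell^2):x(0)=\rho(x)\}.$$
For $z\in H^1(0,\infty;\ell^2)$ we have $\langle z',z\rangle=-\frac12\|z(0)\|^2$. Hence
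$$\langle Tx-Ty,x-y\rangle=\|x-y\|^2-\tfrac12\|\rho(x)-\rho(y)\|^2\ge\tfrac34\|x-y\|^2 .$$
Given $f\in H$, the equation $x+Tx=f$ is equivalent to
$$x(t)=e^{-2t}\rho(x)+\int_0^te^{-2(t-\tau)}f(\tau)\,d\tau .$$
The right-hand side is a strict contraction of $x\in H$. So $T$ is maximal monotone and strongly monotone. Being single-valued and onto, it has more than one point in its domain.

By (P), the images under $\rho$ of distinct points are linearly independent. The trace $x\mapsto x(0)$ is linear and agrees with $\rho$ on $D(T)$, so $D(T)$ is linearly independent.

We claim that $\delta_T(x)=0$ only for $x\in D(T)$. Suppose that $g_T(x,p)<+\infty$. Let $\psi\in C_c^\infty(0,\infty;\ell^2)$ with $\|\psi\|\le1$. By the contraction principle, there is $\xi\in\ell^2$ with $\xi=\rho(\psi+e^{-t}\xi)$. Then $\|\xi\|\le1$, and $y=\psi+e^{-t}\xi$ satisfies $y\in D(T)$, $\|y\|\le2$ and $Ty=\psi'+\psi$. Integration by parts gives
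$$g_T(x,p)\ge\langle Ty-p,x-y\rangle=\langle\psi',x\rangle-\langle\psi,e^{-t}\xi\rangle+\langle\psi-p,x-y\rangle .$$
The last two terms are bounded independently of $\psi$. Thus $\psi\mapsto\langle\psi',x\rangle$ is continuous for the norm of $H$, which means that $x\in H^1(0,\infty;\ell^2)$.

For every $y\in D(T)$ we may now write
$$g_T(x,p)\ge\langle Ty-p,x-y\rangle=\tfrac12\|\rho(y)-x(0)\|^2+\langle x'+y-p,x-y\rangle .$$
Take $y=J_\mu x$, which tends to $x$ by Lemma 2.3, and then take the infimum over $p$. We obtain
$$\delta_T(x)\ge\tfrac12\|\rho(x)-x(0)\|^2\qquad\text{whenever }\delta_T(x)<+\infty,$$
and the claim follows.

Finally, apply Lemma 4.1. The zero set of $\delta_{\widetilde T}$ is contained in the linearly independent set $L(D(T))$. For $F\in\mathcal B(\widetilde T)$, the set $\{x:F(x,x)=0\}$ contains $D(\widetilde T)$ and, by Proposition 2.2(i), is contained in this zero set. $\square$

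In the language of enlargements, the transportation formula [9, 10] shows that $\bigcup_{\varepsilon>0}D(T^\varepsilon)$ is always convex. By contrast, the intersection $\bigcap_{\varepsilon>0}D(T^\varepsilon)$ is nonconvex for the planar operator (9), and it contains no three collinear points for the operator of Theorem 4.3. We have not determined the exact value of $\gamma_n(X)$ for $n\ge4$, nor whether the operator in Theorem 4.3 can be chosen $3$-cyclically monotone.

## References

[1] M.H. Alizadeh, M. Bianchi, N. Hadjisavvas and R. Pini, *On cyclic and n-cyclic monotonicity of bifunctions*, J. Global Optim. 60 (2014), pp. 599–616.

[2] M.H. Alizadeh and N. Hadjisavvas, *On the Fitzpatrick transform of a monotone bifunction*, Optimization 62 (2013), pp. 693–701.

[3] K. Aoyama, Y. Kimura and W. Takahashi, *Maximal monotone operators and maximal monotone functions for equilibrium problems*, J. Convex Anal. 15 (2008), pp. 395–409.

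[4] S. Bartz, H.H. Bauschke, J.M. Borwein, S. Reich and X. Wang, *Fitzpatrick functions, cyclic monotonicity and Rockafellar's antiderivative*, Nonlinear Anal. 66 (2007), pp. 1198–1223.

[5] M. Bianchi, N. Hadjisavvas and R. Pini, *Representative functions of maximal monotone operators and bifunctions*, arXiv:1507.08989.

[6] E. Blum and W. Oettli, *From optimization and variational inequalities to equilibrium problems*, Math. Student 63 (1994), pp. 123–145.

[7] R.I. Boţ and S.-M. Grad, *Approaching the maximal monotonicity of bifunctions via representative functions*, J. Convex Anal. 19 (2012), pp. 713–724.

[8] H. Brezis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, Amsterdam, 1973.

[9] R.S. Burachik, C.A. Sagastizábal and B.F. Svaiter, *ε-enlargements of maximal monotone operators: theory and applications*. In *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*, Kluwer, Dordrecht, 1999, pp. 25–43.

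[10] R.S. Burachik and B.F. Svaiter, *ε-enlargements of maximal monotone operators in Banach spaces*, Set-Valued Anal. 7 (1999), pp. 117–132.

[11] S. Fitzpatrick, *Representing monotone operators by convex functions*. In *Workshop/Miniconference on Functional Analysis and Optimization*, Australian National University, Canberra, 1988, pp. 59–65.

[12] N. Hadjisavvas and H. Khatibzadeh, *Maximal monotonicity of bifunctions*, Optimization 59 (2010), pp. 147–160.

[13] H. Kober, *On the arithmetic and geometric means and on Hölder's inequality*, Proc. Amer. Math. Soc. 9 (1958), pp. 452–459.

[14] E. Krauss, *A representation of arbitrary maximal monotone operators via subgradients of skew-symmetric saddle functions*, Nonlinear Anal. 9 (1985), pp. 1381–1399.

[15] E. Krauss, *Maximal monotone operators and saddle functions I*, Z. Anal. Anwend. 5 (1986), pp. 333–346.

[16] H.-C. Lenhard, *Verallgemeinerung und Verschärfung der Erdös-Mordellschen Ungleichung für Polygone*, Arch. Math. 12 (1961), pp. 311–314.

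[17] R.T. Rockafellar and R.J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

[18] G.F. Webb, *Theory of Nonlinear Age-Dependent Population Dynamics*, Marcel Dekker, New York, 1985.
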